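# Echo-RQ: A Log-Determinant Law for Gradient Aggregation in Single-Hop Radio Networks with Few Byzantine Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single-hop radio network, each worker in a distributed learning algorithm overhears what earlier workers sent to the parameter server. The Echo-CGC algorithm of Zhang and Tseng uses this to replace some gradients by short linear combinations of overheard ones. We ask how far this saving can go in one round. There are $n$ workers, up to $f$ of them Byzantine. The fault-free gradients are i.i.d. in $\mathbb R^d$, their mean has squared norm at most $\lambda_0$, and their covariance has unknown eigenvectors and nonzero eigenvalues at most $\lambda_1\ge\dots\ge\lambda_k$. The server must estimate the mean with mean squared error $\delta^2<\lambda_0$.

Suppose $\lambda_1\le\lambda_0$ and $f=o(n)$, and let first $d$ and then $n$ tend to infinity. We show that the optimal expected number of bits per coordinate, summed over the fault-free workers, is exactly
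$$\frac12\sum_{i=0}^k\log_2\Big(1+\lambda_i\big(\delta^{-2}-\lambda_0^{-1}\big)\Big).$$
The lower bound allows unlimited interaction and uses no faults. The upper bound comes from a randomized algorithm, Echo-RQ, which uses one slot per worker and does not know the covariance. It is not computationally efficient. We also show that, when the noise is small, one-round algorithms without overhearing need $\Omega(\sum_{i\ge1}\lambda_i/\delta^2)$ bits per coordinate. This can be exponentially larger.

## 1 Introduction

Distributed machine learning on wireless devices is constrained by the number of transmitted bits and by the presence of faulty devices. Zhang and Tseng [20] address both constraints in a single-hop radio network. In their algorithm, Echo-CGC, a worker projects its gradient onto the span of the gradients it has overheard. If the relative residual is at most $r$, it sends only a few coefficients. Otherwise it sends the raw gradient.

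For gradients of relative variance $\sigma^2$, their analysis bounds the expected number of raw gradients by $1+n\sigma^2(1+2/r)^2$. That analysis uses a single overheard gradient, and it comes with no lower bound. It therefore leaves open what linear combinations are worth, whether a different kind of message could do better, and whether overhearing is needed at all. We answer these questions for one round of aggregation in high dimension.

**Recent Development in Gradient Aggregation.** Many Byzantine-tolerant algorithms now reduce communication, through compression [14] or redundant computation [4, 11]. Their workers do not overhear one another. Without faults, the cost of distributed mean estimation has been studied for worst-case vectors [16], under a variance bound [6], and for isotropic Gaussian noise [2, 3]. These results determine costs up to constant or logarithmic factors, and they do not describe the dependence on the covariance spectrum.

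**Distributed Source Coding.** Exact constants are known for Gaussian sources whose correlations are known. Examples are the CEO problem [12], its application to gradients [19], and the Gauss–Markov trees of Tavildar, Viswanath and Wagner [17]. Interaction in the CEO problem is studied in [13]. Yang, Ding and Yuan [21] give an achievable log-determinant rate for correlated gradients, using codes designed for the limiting Gram matrix of the workers' vectors. In our problem the Gram matrix is random and unknown, only two moments are assumed, and some workers are Byzantine.

**Main Contributions.** Write $R$ for the expression in the abstract, and let $\Lambda=\lambda_1+\dots+\lambda_k$.

1. For every $n>2f$, the fault-free workers in Echo-RQ send $dR+\tilde O(n^3)$ bits in expectation. The root mean squared error is at most $\delta$ plus an explicit term, which vanishes as $n\to\infty$ if $f=o(n)$ (Theorems 3 and 4).
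2. For every fixed spectrum with $\lambda_1\le\lambda_0$, every algorithm with error $\delta$ needs $(R-o(1))d$ bits as $d\to\infty$ (Theorem 8). For $f=o(n)$, one pass of linear echoes with quantized residuals is thus asymptotically optimal, including the constant.
3. If $\delta^2\le\lambda_0/2$ and $\Lambda^2\le\lambda_0\delta^2$, one-round algorithms without overhearing need $\Omega(d\Lambda/\delta^2)$ bits as $d\to\infty$ (Theorem 9). In the regime $\sigma<1/\sqrt n$ of [20], with $f\le n/3$, this separates $O(\log n)$ bits per coordinate from $\Omega(n/(f+1))$.

Echo-RQ needs the bound $\lambda_0$ and private random coins, whereas Echo-CGC needs neither. Our results concern a single round, and we make no claim about the total cost of training.

Several ingredients come from earlier work. The quantizer samples from a convex hull, as in vqSGD [8]. The aggregation rule is the resilience rule of Steinhardt, Charikar and Valiant [15]. The telescoping determinant is familiar from online row sampling [5]. The lower bound follows the tree recursion of [17], in the estimation-theoretic style of Wang, Chen and Wu [18]. Its new part is a tree that realizes any prescribed spectrum, with leaf probabilities chosen so that the recursion matches Echo-RQ exactly. Haar-type decompositions on weighted trees also appear in [9].

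## 2 Preliminaries

### 2.1 Models

**Single-Hop Radio Network.** As in [20], a round has $n$ slots. Worker $j$ broadcasts in slot $j$, and all nodes receive the same message. Messages are variable-length, prefix-free bit strings.

Our lower bounds use two other models, both with public and private coins.

- In an *interactive* algorithm, workers broadcast any number of times. The bits sent so far and the public coins determine who speaks next and when to stop.
- In an algorithm *without overhearing*, each worker sends one message, which depends only on its gradient and the coins.

**Stochastic Gradients.** Fix the current parameter $w$ and the cost function $Q$. The fault-free workers hold i.i.d. gradients $g_j$ from a distribution $D$ with mean $\theta=\nabla Q(w)$ and covariance $\Sigma$. The fault-free server outputs an estimate $\hat g$. Its squared error governs the progress of the round: if $Q$ is $L$-smooth, then
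$$Q(w-\hat g/L)\le Q(w)-\frac{\|\theta\|^2-\|\hat g-\theta\|^2}{2L}.$$

**Fault Model.** A set of at most $f<n/2$ Byzantine workers is fixed before the round. We write $\mathcal H$ for the set of fault-free workers. The adversary has unlimited computing power and sees all gradients and all past events. It does not see coins that a fault-free worker has not yet flipped.

**Communication Complexity.** The *cost* is the expected number of bits sent by fault-free workers, and the *error* is $(\mathbb E\|\hat g-\theta\|^2)^{1/2}$. Both are taken in the worst case over the adversary and over a class of distributions. Our lower bounds use executions without faults, in which every transmitted bit counts.

### 2.2 Assumptions and Notations

A *profile* is a list $\lambda=(\lambda_0,\dots,\lambda_k)$ of positive numbers with $k\ge1$ and $\lambda_1\ge\dots\ge\lambda_k$. The class $\mathcal D_d(\lambda)$ consists of the distributions on $\mathbb R^d$ that satisfy the following two assumptions.

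**Assumption 1 (Bounded mean).** $\|\theta\|^2\le\lambda_0$.

**Assumption 2 (Bounded spectrum).** $\Sigma$ has rank at most $k$, and its $i$-th largest eigenvalue is at most $\lambda_i$ for $1\le i\le k$.

The upper bounds allow $k=d$. The lower bounds fix $\lambda$ and let $d$ grow.

| Symbol | Meaning |
|---|---|
| $\Lambda$ | $\lambda_1+\dots+\lambda_k$ |
| $\delta$ | target error, with $0<\delta^2<\lambda_0$ |
| $s$ | $\delta^{-2}-\lambda_0^{-1}$ |
| $\nu$ | $n/s$, the quantization variance of one worker |
| $R(\lambda,\delta)$ | $\frac12\sum_{i=0}^k\log_2(1+s\lambda_i)$ |
| $\tilde g_j$ | gradient of worker $j$ as reconstructed by the server |

## 3 Our Algorithm: Echo-RQ

Echo-CGC either drops the residual or sends the whole gradient. Echo-RQ (residual quantization) always sends an unbiased description of the residual. The variance of this description has a fixed bound, and its length depends on the size of the residual. The following lemma is proved in Appendix A.

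**Lemma 1.** Let $\nu>0$ and let $b\ge1$ be an integer. There is a private-coin, prefix-free encoding of any $y\in\mathbb R^d$ whose decoded value $q$ satisfies
$$\mathbb Eq=y,\qquad \mathbb E\|q-y\|^2\le\nu,\qquad \operatorname{Cov}(q)\preceq\frac\nu bI_d,\qquad \|q-y\|\le3\sqrt\nu .$$
Its length is at most
$$\frac d2\log_2\big(1+\|y\|^2/\nu\big)+O\Big(b\log\big(d(2+\|y\|^2/\nu)\big)\Big).$$

### Algorithm Description

The algorithm takes $n,f,\lambda_0,\delta$ as inputs. It does not use $\lambda_1,\dots,\lambda_k$.

**Computation Phase.** Each worker $j$ computes $g_j$.

**Communication Phase.** All nodes maintain the same orthonormal list $u_1,u_2,\dots$, initially empty. Worker $j$ broadcasts its rounded coefficients in this list, together with its encoded residual. Rounding is unbiased: a number moves randomly to one of its two neighboring grid points so that its mean is preserved. All roundings and encodings use fresh, independent coins. A missing or malformed message is read as zero.

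**Aggregation Phase.** For a set $S$ of workers, let $\operatorname{avg}(S)$ be the average of $\tilde g_j$ over $j\in S$. For $|S|=n-f$, define
$$\operatorname{spread}(S)=\max\big\{\|\operatorname{avg}(S')-\operatorname{avg}(S)\|:\ S'\subseteq S,\ |S'|\ge n-2f\big\}.$$
The server averages a set of minimum spread and shrinks the result toward zero.

> **Algorithm 1: Echo-RQ**
>
> 1. For $j=1,\dots,n$:
>    - Worker $j$ computes $x_l=\langle g_j,u_l\rangle$ for each $l$, and $y_j=g_j-\sum_lx_lu_l$.
>    - It rounds each $x_l$ to a multiple $\tilde x_l$ of $\sqrt\nu/n$.
>    - It encodes $y_j$ as $q_j$ by Lemma 1 with $b=n^2$, and broadcasts $(\tilde x,q_j)$.
>    - The server sets $\tilde g_j=\sum_l\tilde x_lu_l+q_j$.
>    - If $q_j$ is outside the span of the list, all nodes append it by a Gram–Schmidt step.
> 2. The server chooses a set $S^*$ of $n-f$ workers with minimum spread.
> 3. It outputs $\hat g=\gamma\operatorname{avg}(S^*)$, where $\gamma=s\lambda_0/(1+s\lambda_0)$.

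## 4 Analysis of Echo-RQ

Byzantine workers influence the span, and hence the messages of fault-free workers. They cannot bias the reconstructed fault-free gradients, because the coins of worker $j$ are flipped after its span is fixed.

For $j\in\mathcal H$, let $z_j=\tilde g_j-g_j$. Condition on all gradients and on everything before slot $j$. The list has fewer than $n$ vectors, so Lemma 1 and the rounding rule give
$$\mathbb Ez_j=0,\quad \mathbb E\|z_j\|^2\le\Big(1+\frac1n\Big)\nu,\quad \operatorname{Cov}(z_j)\preceq\frac{2\nu}{n^2}I_d,\quad \|z_j\|\le4\sqrt\nu. \tag{1}$$

### 4.1 Error Analysis

Fix $H\subseteq\mathcal H$ with $|H|=n-f$, and put $\xi_j=g_j-\theta$. The next lemma is proved in Appendix A.

**Lemma 2.** With maxima taken over $J\subseteq H$ with $|J|\le f$,
$$\mathbb E\max_J\Big\|\sum_{j\in J}z_j\Big\|^2\le18f\nu,\qquad \Big(\mathbb E\max_J\Big\|\sum_{j\in J}\xi_j\Big\|^2\Big)^{1/2}\le\sqrt{nf\lambda_1}+4\sqrt{n\Lambda}.$$

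**Theorem 3.** For every $n>2f$, the error of Echo-RQ on $\mathcal D_d(\lambda)$ is at most
$$\delta+O\Big(\frac{n}{n-2f}\,\Delta\Big),\qquad\text{where}\quad \Delta^2=\frac{\Lambda+f\lambda_1+(f+1)/s}{n}.$$

*Proof.* Let $\zeta_j=\xi_j+z_j$, and let $\bar\zeta$ be its average over $H$. By (1), all the vectors $\xi_j,z_j$ are centered and mutually uncorrelated. Hence
$$\mathbb E\|\bar\zeta\|^2\le\frac{\Lambda+(n+1)/s}{n-f}\le\frac1s+2\Delta^2.$$
Since $(1-\gamma)^2\lambda_0+\gamma^2/s=\delta^2$, we obtain
$$\mathbb E\|\gamma\operatorname{avg}(H)-\theta\|^2\le\delta^2+2\Delta^2.$$

The set $S^*\cap H$ has at least $n-2f$ elements. Comparing both averages with $\operatorname{avg}(S^*\cap H)$ gives
$$\|\operatorname{avg}(S^*)-\operatorname{avg}(H)\|\le\operatorname{spread}(S^*)+\operatorname{spread}(H)\le2\operatorname{spread}(H).$$
For $J\subseteq H$ with $|J|\le f$,
$$\operatorname{avg}(H\setminus J)-\operatorname{avg}(H)=\frac{|J|\bar\zeta-\sum_{j\in J}\zeta_j}{n-f-|J|}.$$
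By Lemma 2, the root mean square of $\operatorname{spread}(H)$ is therefore at most
$$\frac{f\sqrt{1/s+2\Delta^2}+\sqrt{18nf/s}+\sqrt{nf\lambda_1}+4\sqrt{n\Lambda}}{n-2f}.$$
Each term in the numerator is $O(n\Delta)$. The triangle inequality finishes the proof. ∎

### 4.2 Communication Complexity

**Theorem 4.** The cost of Echo-RQ on $\mathcal D_d(\lambda)$ is at most
$$d\,R(\lambda,\delta)+O\Big(n^3\log\big(nd(2+s\lambda_0+s\Lambda)\big)\Big).$$

*Proof.* First condition on the fault-free gradients. Fix $j\in\mathcal H$, let $i$ range over the fault-free workers before $j$, and set
$$V_j=I_d+\nu^{-1}\sum_ig_ig_i^{\mathsf T}.$$
Put $e_i=q_i-y_i$. Whatever the adversary does, the span available to $j$ contains every vector $g_i+e_i$. The $e_i$ are martingale differences, so for any fixed numbers $a_i$,
$$\mathbb E\|y_j\|^2\le\mathbb E\Big\|g_j-\sum_ia_i(g_i+e_i)\Big\|^2\le\Big\|g_j-\sum_ia_ig_i\Big\|^2+\nu\sum_ia_i^2 .$$
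Choosing $a_i=g_i^{\mathsf T}V_j^{-1}g_j/\nu$ makes the right side equal to $g_j^{\mathsf T}V_j^{-1}g_j$.

By Jensen's inequality and the matrix determinant lemma, the leading terms in Lemma 1 have expected sum at most
$$\frac d2\sum_{j\in\mathcal H}\log_2\Big(1+\frac{g_j^{\mathsf T}V_j^{-1}g_j}{\nu}\Big)=\frac d2\log_2\det\Big(I_d+\frac1\nu\sum_{j\in\mathcal H}g_jg_j^{\mathsf T}\Big).$$

Now average over the gradients. The function $\log\det$ is concave and monotone, and $n/\nu=s$. The expectation is thus at most
$$\frac d2\log_2\det\big(I_d+s\Sigma+s\theta\theta^{\mathsf T}\big)\le\frac d2\log_2\Big((1+s\|\theta\|^2)\det(I_d+s\Sigma)\Big)\le d\,R(\lambda,\delta).$$

With a self-delimiting code for integers, the coefficients and remaining bits of worker $j$ take $O(n^2\log(nd(2+\|g_j\|^2/\nu)))$ bits. Apply Jensen's inequality with $\mathbb E\|g_j\|^2\le\lambda_0+\Lambda$, and sum over $j$. ∎

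## 5 Lower Bounds

Throughout this section, $o(1)$ refers to $d\to\infty$ with the other parameters fixed. A *Gaussian of variance $a$* has law $N(0,(a/d)I_d)$. We write $\operatorname{mmse}(Y\mid T)=\mathbb E\|Y-\mathbb E[Y\mid T]\|^2$ and measure mutual information in nats. For a Gaussian $Y$ of variance $a>0$ and any $T$, the rate-distortion inequality [7] states that
$$\mathrm I(Y;T)\ge\frac d2\ln\frac a{\operatorname{mmse}(Y\mid T)}. \tag{2}$$

We will choose the distribution $D$ at random. The first lemma handles the small chance that it falls outside the class. All lemmas of this section are proved in Appendix B.

**Lemma 5.** Let $\mathcal C_d$ be a class of distributions with $\|\theta\|^2\le\lambda_0$. Let $D$ be random, with $\Pr(D\in\mathcal C_d)=1-o(1)$ and $\mathbb E\|\theta\|^4=O(1)$. An interactive algorithm with cost $B$ and error at most $\delta$ on $\mathcal C_d$ can be modified so that, averaged over $D$, it sends $\bar B\le(1+o(1))B+o(1)$ bits and has mean squared error at most $\delta^2+o(1)$. An algorithm without overhearing remains so.

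### 5.1 Interactive Algorithms

**The Hard Distribution.** Assume $\lambda_0\ge\lambda_1$, and put $\lambda_{k+1}=0$. Define
$$\ell_i=\frac{\lambda_i}{1+s\lambda_i}\quad(0\le i\le k+1),\qquad c_i=\frac{\ell_{i-1}+\dots+\ell_k}{\ell_{i-1}}\quad(1\le i\le k+1).$$
Starting from $P_1=1$, set
$$p_i=\frac{P_i}{1+c_{i+1}},\qquad P_{i+1}=c_{i+1}p_i\qquad(1\le i\le k),$$
and $p_{k+1}=P_{k+1}$. The $p_i$ are positive probabilities with $P_i=\sum_{j\ge i}p_j$.

For $1\le i\le k+1$, take independent Gaussians $A_i$ of variance $(\lambda_{i-1}-\lambda_i)/P_i$ and $Z_i$ of variance $\lambda_i/p_i$. Put $U_0=0$ and
$$U_i=A_1+\dots+A_i,\qquad X_i=U_i+Z_i.$$
The $U_i$ form a path, and $X_i$ is a leaf attached to $U_i$. The distribution $D$ gives mass $p_i$ to $X_i$. It is the distribution of stochastic gradients at $w=0$ for the loss $\frac12\|w\|^2+\langle x,w\rangle$ with $x\sim D$.

Define $Y_i=P_i^{-1}\sum_{j\ge i}p_j(X_j-U_{i-1})$. Then $Y_1=\theta$, $Y_{k+1}=A_{k+1}$, and
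$$P_i(Y_i-A_i)=p_iZ_i+P_{i+1}Y_{i+1}\qquad(1\le i\le k). \tag{3}$$

**Lemma 6.** For $j\ge i$, we have $\mathbb E\langle X_j-U_{i-1},Y_i\rangle=\lambda_{i-1}/P_i$. In particular, $Y_i$ has variance $\lambda_{i-1}/P_i$. The covariance of $D$ has rank at most $k$. As $d\to\infty$, its top $k$ eigenvalues converge in probability to $\lambda_1,\dots,\lambda_k$, and $\|\theta\|^2$ converges in probability to $\lambda_0$.

**Information Along the Tree.** Each worker independently receives a *type* $i$ with probability $p_i$, and its gradient is $X_i$. Consider an interactive algorithm whose average cost $\bar B$ is finite. Let $T$ consist of its transcript, its public coins, and all the types. The coins and types are independent of the Gaussians, and transcripts are prefix-free. Therefore
$$\mathrm I(A_1,Z_1,\dots,A_{k+1},Z_{k+1};T)\le\bar B\ln2. \tag{4}$$

Let $F_i=(T,A_1,Z_1,\dots,A_{i-1},Z_{i-1})$. Define $\tau_i$ for $i\le k+1$, and $\rho_i$ for $i\le k$, by
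$$\operatorname{mmse}(Y_i\mid F_i)=\frac{\lambda_{i-1}}{P_i(1+\tau_i\lambda_{i-1})},\qquad \operatorname{mmse}(Z_i\mid F_i,A_i)=\frac{\lambda_i}{p_i(1+\rho_i\lambda_i)}.$$
These numbers are nonnegative, and they are finite by (2) and (4).

**Lemma 7.** For $1\le i\le k+1$,
$$\mathrm I(A_i;F_i)\ge\frac d2\ln\frac{1+\tau_i\lambda_{i-1}}{1+\tau_i\lambda_i}. \tag{5}$$
For $1\le i\le k$,
$$\frac{P_i}{1+\tau_i\lambda_i}\ge\frac{p_i}{1+\rho_i\lambda_i}+\frac{P_{i+1}}{1+\tau_{i+1}\lambda_i}. \tag{6}$$

**Theorem 8.** Fix $n$, a profile with $\lambda_0\ge\lambda_1$, and $0<\delta^2<\lambda_0$. Every interactive algorithm with error at most $\delta$ on $\mathcal D_d(\lambda)$ has cost at least $(R(\lambda,\delta)-o(1))d$, even if $f=0$.

*Proof.* We first bound the average cost on the hard distribution.

**Part A: chain rule.** For $\tau\ge0$, let
$$h_i(\tau)=\ln\frac{1+\tau\lambda_i}{1+s\lambda_i}=\ln\big(1+(\tau-s)\ell_i\big).$$
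The Gaussians are independent, so the left side of (4) equals
$$\sum_{i=1}^{k+1}\mathrm I(A_i;F_i)+\sum_{i=1}^k\mathrm I(Z_i;F_i,A_i).$$
Apply (5) to the first sum and (2) to the second. This gives
$$\frac{2\ln2}{d}\big(\bar B-dR(\lambda,\delta)\big)\ge h_k(\tau_{k+1})+\sum_{i=1}^k\big[h_{i-1}(\tau_i)-h_i(\tau_i)+h_i(\rho_i)\big]. \tag{7}$$

**Part B: telescoping.** Divide (6) by $P_i$ and apply the weighted AM–GM inequality. Since $P_{i+1}=c_{i+1}p_i$, we get
$$h_i(\rho_i)+c_{i+1}h_i(\tau_{i+1})\ge(1+c_{i+1})h_i(\tau_i).$$
Since $\ell_i\le\ell_{i-1}$, concavity of the logarithm gives $h_i(\tau)\ge(\ell_i/\ell_{i-1})h_{i-1}(\tau)$. Also, $c_i=1+c_{i+1}\ell_i/\ell_{i-1}$. The $i$-th bracket in (7) is therefore at least
$$h_{i-1}(\tau_i)+c_{i+1}h_i(\tau_i)-c_{i+1}h_i(\tau_{i+1})\ \ge\ c_ih_{i-1}(\tau_i)-c_{i+1}h_i(\tau_{i+1}).$$
These lower bounds telescope, and $c_{k+1}=1$. Thus the right side of (7) is at least $c_1h_0(\tau_1)$. By the definitions of $s$ and $\tau_1$, we have $h_0(\tau_1)=\ln(\delta^2/\operatorname{mmse}(\theta\mid T))$. Hence
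$$\bar B\ge d\,R(\lambda,\delta)+\frac{c_1d}{2}\log_2\frac{\delta^2}{\operatorname{mmse}(\theta\mid T)}. \tag{8}$$

**Conclusion.** Fix $a$ with $\delta^2/\lambda_0<a<1$, and build the hard distribution for the profile $a\lambda$. By Lemma 6, it belongs to $\mathcal D_d(\lambda)$ with probability $1-o(1)$. After the modification in Lemma 5, $\operatorname{mmse}(\theta\mid T)\le\delta^2+o(1)$. Inequality (8) for $a\lambda$ then gives $B\ge(R(a\lambda,\delta)-o(1))d$. Let $a\to1$. ∎

### 5.2 Algorithms Without Overhearing

A worker that overhears nothing may be unable to tell that its gradient is unusual. It then cannot reserve its long messages for the cases where they are needed.

**Theorem 9.** Fix $n$, a profile $\lambda$, and $\delta$ with $\delta^2\le\lambda_0/2$ and $\Lambda^2\le\lambda_0\delta^2$. Every algorithm without overhearing that has error at most $\delta$ on $\mathcal D_d(\lambda)$ has cost at least
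$$\Big(\frac{\Lambda}{32\delta^2}-o(1)\Big)d,$$
even if $f=0$.

*Proof.* Let $\lambda_1,\dots,\lambda_K$ be the eigenvalue bounds that are at least $16\delta^2$, and let $\Lambda'$ be their sum.

**Case 1: $\Lambda'<\Lambda/2$.** The hypotheses imply $\lambda_1\le\lambda_0$ and $s\ge1/(2\delta^2)$. We have $\log_2(1+x)\ge3x/8$ on $[0,8]$. Applying this to the indices $i>K$ gives $R(\lambda,\delta)\ge3\Lambda/(64\delta^2)$, so Theorem 8 suffices.

**Case 2: $\Lambda'\ge\Lambda/2$.** Put $p=16\delta^2/\Lambda'$ and $a_i=\sqrt{\lambda_i/(2p\lambda_0)}$ for $1\le i\le K$. Then $Kp\le1$ and $\sum_ia_i^2\le1/32$. Take independent Gaussians $X_0,Z_1,\dots,Z_K$ of variance $\lambda_0/2$, and set
$$X_i=\sqrt{1-a_i^2}\,X_0+a_iZ_i.$$
Let $D$ give mass $p$ to each of $X_1,\dots,X_K$, and the remaining mass to $X_0$.

We check that $D$ is in the class. Its covariance satisfies $\Sigma\preceq p\sum_i(X_i-X_0)(X_i-X_0)^{\mathsf T}$. The Gram matrix of the vectors $\sqrt p\,(X_i-X_0)$ converges in probability to
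$$\frac{p\lambda_0}2\big(\operatorname{diag}(a_i^2)+vv^{\mathsf T}\big),\qquad v_i=1-\sqrt{1-a_i^2}\le a_i^2.$$
By Cauchy–Schwarz, $vv^{\mathsf T}\preceq\frac1{32}\operatorname{diag}(a_i^2)$, so this limit is at most $\frac{33}{128}\operatorname{diag}(\lambda_i)$. The limit of $\|\theta\|^2$ lies between $\frac{31}{64}\lambda_0$ and $\frac12\lambda_0$. Thus, with probability $1-o(1)$,
$$D\in\mathcal D_d(\lambda)\quad\text{and}\quad\operatorname{tr}\Sigma\le(\Lambda/\lambda_0)\|\theta\|^2. \tag{9}$$

Apply Lemma 5, and let $\Pi_i$ be the messages of the workers of type $i$. All the $X_i$ have the same marginal law, so the expected length of a worker's message does not depend on its type. Hence $\Pi_i$ has expected length $p\bar B$ for each $i\ge1$.

Reveal the public coins, the types and $X_0$ to the server, and call this information $C$. Given $C$, the pairs $(Z_i,\Pi_i)$ are independent of one another and of $\Pi_0$. Moreover, $\mathrm I(Z_i;C,\Pi_i)\le p\bar B\ln2$. By (2),
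$$\delta^2+o(1)\ \ge\ \sum_{i=1}^Kp^2a_i^2\operatorname{mmse}(Z_i\mid C,\Pi_i)\ \ge\ \frac{p\Lambda'}4\,2^{-2p\bar B/d}=4\delta^2\,2^{-2p\bar B/d}.$$
Therefore $\bar B\ge(1-o(1))d/p$, and $1/p\ge\Lambda/(32\delta^2)$. ∎

### 5.3 Optimal Communication Complexity

Let $B^*(d)$ be the infimum of the costs of radio algorithms that tolerate $f$ faults and have error at most $\delta$ on a given class. Statements about the *optimal rate* apply to both $\liminf_dB^*(d)/d$ and $\limsup_dB^*(d)/d$.

**Corollary 10.** Consider $\mathcal D_d(\lambda)$ with $\lambda_0\ge\lambda_1$.

(a) If $f=o(n)$, the optimal rate tends to $R(\lambda,\delta)$ as $n\to\infty$.

(b) For each $\alpha>0$ there is a constant $C_\alpha$ with the following property. If $f\le(\frac12-\alpha)n$ and $C_\alpha(\Lambda+f\lambda_1)/n\le\delta^2\le\lambda_0/2$, the optimal rate lies between $R(\lambda,\delta)$ and $C_\alpha R(\lambda,\delta)$.

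*Proof.* Theorem 8 gives both lower bounds. For (a), apply Theorems 3 and 4 with any target $\delta'<\delta$. The error is at most $\delta$ for large $n$. Then let $\delta'\to\delta$.

For (b), run Echo-RQ with the target for which $s$ is replaced by $C_\alpha s$. Since $1/s\le2\delta^2$, Theorem 3 bounds the error by $O(\delta/(\alpha\sqrt{C_\alpha}))$. This is at most $\delta$ when $C_\alpha$ is large enough. The rate grows by a factor of at most $C_\alpha$. ∎

We next specialize to the variance assumption of [20].

**Corollary 11.** Fix $G,\sigma>0$ and $0<\varepsilon<1$. Consider all distributions with $\|\theta\|\le G$ and $\mathbb E\|g_j-\theta\|^2\le\sigma^2\|\theta\|^2$, and let $\delta=\varepsilon G$. If $f=o(n)$, then as $n\to\infty$ the optimal rate tends to
$$\log_2\frac1\varepsilon+\frac{\sigma^2}{2\ln2}\Big(\frac1{\varepsilon^2}-1\Big).$$

*Proof.* Echo-RQ does not use the spectrum. We may therefore apply Theorems 3 and 4 to each distribution with $\lambda_0=G^2$ and a profile satisfying $\Lambda\le\sigma^2G^2$. Use $\ln(1+x)\le x$ for $i\ge1$, and argue as in Corollary 10(a).

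For the lower bound, take $\sigma'<\sigma$, $k\ge\sigma^2$, $\lambda_0=G^2$, and $\lambda_1=\dots=\lambda_k=\sigma'^2G^2/k$. By Lemma 6, the distribution used in the proof of Theorem 8 lies in the present class with probability $1-o(1)$, so that proof applies. Let $k\to\infty$ and $\sigma'\to\sigma$. ∎

This expression is Oohama's rate for the Gaussian CEO problem with infinitely many agents [12]. The corollary shows that, with overhearing, unknown non-Gaussian noise and $o(n)$ Byzantine workers do not increase it. For $\sigma=\varepsilon=0.1$, the limit is about $4.04$ bits per coordinate for the whole network. That is roughly one eighth of a single raw gradient in 32-bit floats.

**Corollary 12.** There is a constant $C$ such that the following holds for all large $n$ and all $f\le n/3$. Let $\sigma^2=1/(2n)$, $\lambda=(1,\sigma^2)$, and $\delta^2=C\sigma^2(f+1)/n$. The optimal rate on $\mathcal D_d(\lambda)$ is $O(\log n)$. Without overhearing, $\Omega(n/(f+1))$ bits per coordinate are necessary as $d\to\infty$, even when no worker is faulty.

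*Proof.* Apply Corollary 10(b) with $\alpha=1/6$, and Theorem 9. ∎

By (9), this separation holds on distributions that satisfy the variance assumptions of [20], including $\sigma<1/\sqrt n$.

## 6 Summary

We determined the asymptotic cost of one round of gradient aggregation in a single-hop radio network, for every fixed profile with $\lambda_1\le\lambda_0$ and for $o(n)$ faults. One pass of linear echoes with quantized residuals attains this cost, and further interaction does not reduce it. Removing overhearing can increase it exponentially.

Three problems remain open: (i) the exact constant when $f/n$ stays positive; (ii) the exact rate when $\lambda_1>\lambda_0$; and (iii) attaining the optimal constant in polynomial time and with a smaller additive term.

## A Proof of Lemmas in Sections 3 and 4

### A.1 Proof of Lemma 1

Böröczky and Wintsche [1] proved that, for $m\ge4$ and any acute angle $\phi$, the sphere $S^{m-1}$ has a covering by caps of angular radius $\phi$ in which every point is covered $O(m\log m)$ times. Comparing a cap with its base shows that it occupies at least a fraction $\sin^{m-1}\phi/(2m)$ of the sphere. Hence $O(m^3)\sin^{-m}\phi$ caps suffice. All nodes fix such coverings in advance.

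**One block.** Let $x\in\mathbb R^m$ and $v>0$, and put $v'=(1-1/m)v$. A flag bit handles $x=0$. Otherwise, set $a=\lceil m\|x\|^2/v'\rceil$ and define $\phi$ by $\cot^2\phi=a/m$. Then
$$\|x\|^2\tan^2\phi\le v',\qquad \sin^{-2}\phi=1+\frac am\le\frac m{m-1}\Big(1+\frac{\|x\|^2}v\Big). \tag{10}$$

Consider the convex hull of the cap centers. Its support function is at least $\cos\phi$ in every unit direction, so it contains the ball of radius $\cos\phi$. The ray through $x$ leaves the hull at a point $u$ of some facet. The hyperplane of that facet is at distance at least $\cos\phi$ from the origin. Thus $\|u\|\ge\cos\phi$, and the facet has diameter at most $2\sin\phi$.

Sample a vertex $c$ of this facet with $\mathbb Ec=u$. Let $\kappa_0=\|x\|/\|u\|$, and independently round it without bias to a multiple $\kappa$ of $\sqrt{v/m}$. The decoded vector is $\kappa c$, whose mean is $x$. Since $\|c\|=1$, inequality (10) gives
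$$\mathbb E\|\kappa c-x\|^2=\mathbb E\kappa^2-\|x\|^2\le v'+\frac v{4m}\le v$$
and
$$\|\kappa c-x\|\le\sqrt{v/m}+2\kappa_0\sin\phi\le3\sqrt v .$$

Send $a$ and the grid index of $\kappa$ with a self-delimiting integer code, followed by the index of $c$. By (10), the length is at most
$$\frac m2\log_2\big(1+\|x\|^2/v\big)+O\Big(\log\big(m(2+\|x\|^2/v)\big)\Big).$$

**All blocks.** Put $m=\lceil d/b\rceil+3$, and pad $y$ with zeros to dimension $mb\le d+4b$. Encode its $b$ blocks independently with $v=\nu/b$, and discard the padding after decoding. The mean, variance and norm bounds follow by summing over blocks. The covariance is block diagonal and each block has trace at most $\nu/b$, which gives the covariance bound. Concavity of the logarithm gives the stated total length. ∎

### A.2 Proof of Lemma 2

The case $f=0$ is trivial, so let $f\ge1$.

**Quantization errors.** By (1) and Cauchy–Schwarz, every $J\subseteq H$ with $|J|\le f$ satisfies
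$$\Big\|\sum_{j\in J}z_j\Big\|^2\le16f\nu+f\Big(\sum_{i,j\in H,\ i\ne j}\langle z_i,z_j\rangle^2\Big)^{1/2}.$$
For $i<j$, conditioning on the past of slot $j$ gives
$$\mathbb E\langle z_i,z_j\rangle^2\le\frac{2\nu}{n^2}\,\mathbb E\|z_i\|^2\le\frac{4\nu^2}{n^2}.$$
The square root above thus has expectation at most $2\nu$. This proves the first bound.

**Sampling errors.** Let $a=\sqrt{n\lambda_1/(4f)}$ and $\psi(x)=\max(x-a,0)$. Then $x\le a+\psi(x)$ and $0\le\psi(x)\le x^2/(4a)$. For every unit vector $u$ and every admissible $J$,
$$\sum_{j\in J}\langle u,\xi_j\rangle\le fa+\frac{n\lambda_1}{4a}+W=\sqrt{nf\lambda_1}+W,$$
where
$$W=\sup_{\|u\|=1}\Big|\sum_{j\in H}\big(\psi(\langle u,\xi_j\rangle)-\mathbb E\psi(\langle u,\xi_j\rangle)\big)\Big|.$$

Let $\epsilon_j$ be independent random signs. Symmetrization bounds the $L^2$ norm of $W$ by twice that of $\sup_u|\sum_j\epsilon_j\psi(\langle u,\xi_j\rangle)|$. By the contraction inequality [10, Theorem 4.12], removing a 1-Lipschitz function $\psi$ with $\psi(0)=0$ from this supremum loses at most another factor of two in $L^2$. Therefore
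$$(\mathbb EW^2)^{1/2}\le4\Big(\mathbb E\Big\|\sum_{j\in H}\epsilon_j\xi_j\Big\|^2\Big)^{1/2}\le4\sqrt{n\Lambda}.$$
This proves the second bound. ∎

## B Proof of Lemmas in Section 5

### B.1 Proof of Lemma 5

Choose a positive $\eta=o(1)$ with $\Pr(D\notin\mathcal C_d)\le\eta$, and let $N=\lceil B/\sqrt\eta\rceil+1$. Cut off any worker that would send more than $N$ bits. An interactive algorithm stops at that point. In an algorithm without overhearing, the other workers are unaffected. If a cut occurs, output zero. Otherwise, project the original output onto the ball of radius $\sqrt{\lambda_0}$.

For $D\in\mathcal C_d$, the cost does not increase. A cut has probability at most $\sqrt\eta$ by Markov's inequality, so the mean squared error is at most $\delta^2+\lambda_0\sqrt\eta$.

The event $D\notin\mathcal C_d$ adds at most $\eta nN\le n\sqrt\eta\,B+2n\eta$ to the average cost. By Cauchy–Schwarz and the fourth-moment bound, it adds $O(\sqrt\eta)$ to the mean squared error. ∎

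### B.2 Proof of Lemma 6

We prove the identity by downward induction on $i$. For $i=k+1$, both vectors equal $A_{k+1}$, whose variance is $\lambda_k/P_{k+1}$.

For $i\le k$, we claim that $\mathbb E\langle X_j-U_i,\,Y_i-A_i\rangle=\lambda_i/P_i$ for all $j\ge i$. By (3), the left side is $(p_i/P_i)(\lambda_i/p_i)$ when $j=i$. When $j>i$, it is $(P_{i+1}/P_i)(\lambda_i/P_{i+1})$ by induction. Both vectors are independent of $A_i$, so adding $A_i$ to each adds $(\lambda_{i-1}-\lambda_i)/P_i$ to the expectation. This proves the identity. Averaging it over $j\ge i$ with weights $p_j/P_i$ gives the variance of $Y_i$.

Next, split off the atoms $X_1,X_2,\dots$ one at a time. The law of total covariance gives
$$\Sigma=\sum_{i=1}^kW_iW_i^{\mathsf T},\qquad W_i=\sqrt{p_iP_{i+1}/P_i}\,\big(Z_i-Y_{i+1}\big),$$
because $Z_i-Y_{i+1}$ is the difference between $X_i$ and the mean of the later atoms. The variance of $W_i$ is
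$$\frac{p_iP_{i+1}}{P_i}\Big(\frac{\lambda_i}{p_i}+\frac{\lambda_i}{P_{i+1}}\Big)=\lambda_i.$$

For $l>i$, the vector $W_l$ is a linear combination of the vectors $X_j-U_i$, $j>i$, with coefficients summing to zero. These vectors are independent of $Z_i$, and they all have the same covariance with $Y_{i+1}$. Hence $\mathbb E\langle W_i,W_l\rangle=0$.

The $d$ coordinates of the construction are i.i.d. By the law of large numbers, the Gram matrix of $W_1,\dots,W_k$ converges in probability to $\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, and $\|\theta\|^2=\|Y_1\|^2$ converges to $\lambda_0$. The Gram matrix and $\Sigma$ have the same nonzero eigenvalues. ∎

### B.3 Proof of Lemma 7

Below, $\operatorname{Var}$ denotes the expected squared norm of a centered vector.

**Inequality (5).** If $\lambda_{i-1}=\lambda_i$, there is nothing to prove. Otherwise, put $\beta=1-\lambda_i/\lambda_{i-1}$ and $N=A_i-\beta Y_i$. Then
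$$\operatorname{Var}A_i=\beta\operatorname{Var}Y_i,\qquad \operatorname{Var}N=(1-\beta)\operatorname{Var}A_i.$$
By Lemma 6, $N$ is uncorrelated with $X_j-U_{i-1}$ for every $j\ge i$. It is also uncorrelated with $A_l$ and $Z_l$ for $l<i$. All these vectors are jointly Gaussian with i.i.d. coordinates, so $N$ is independent of the whole collection. That collection determines $Y_i$ and every $X_j$. Hence $N$ is independent of $(Y_i,F_i)$, and
$$\operatorname{mmse}(A_i\mid F_i)=\beta^2\operatorname{mmse}(Y_i\mid F_i)+\operatorname{Var}N=\frac{1+\tau_i\lambda_i}{1+\tau_i\lambda_{i-1}}\operatorname{Var}A_i.$$
Inequality (2) now gives (5).

**Inequality (6).** Let $i\le k$. We first show that
$$\operatorname{mmse}(Y_i\mid F_i,A_i)\le\frac{\lambda_i}{P_i(1+\tau_i\lambda_i)}. \tag{11}$$
If $\lambda_{i-1}=\lambda_i$, this follows from the definition of $\tau_i$. Otherwise, $\mathbb E[Y_i\mid F_i]$ and $A_i/\beta=Y_i+N/\beta$ are two estimates of $Y_i$ with uncorrelated errors. Their best convex combination shows that
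$$\frac1{\operatorname{mmse}(Y_i\mid F_i,A_i)}\ge\frac1{\operatorname{mmse}(Y_i\mid F_i)}+\frac{\beta^2}{\operatorname{Var}N}=P_i\Big(\frac1{\lambda_{i-1}}+\tau_i\Big)+P_i\Big(\frac1{\lambda_i}-\frac1{\lambda_{i-1}}\Big).$$
This is (11).

Now fix the public coins and the types. The probability of any transcript is a product of one factor per worker, and each factor depends only on that worker's gradient. Grouping workers by type, this probability has the form $\prod_j\varphi_j(X_j)$.

Condition also on $A_1,\dots,A_i$ and $Z_1,\dots,Z_{i-1}$. The atoms before $X_i$ are then fixed, and $X_i$ depends only on $Z_i$. The later atoms and $Y_{i+1}$ depend only on $(A_l,Z_l)_{l>i}$. Because of the product form, $Z_i$ and $Y_{i+1}$ remain independent after we condition on the transcript. That is, they are independent given $(F_i,A_i)$.

In particular, $\operatorname{mmse}(Y_{i+1}\mid F_i,A_i)=\operatorname{mmse}(Y_{i+1}\mid F_{i+1})$. Equation (3) therefore gives
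$$P_i^2\operatorname{mmse}(Y_i\mid F_i,A_i)=p_i^2\operatorname{mmse}(Z_i\mid F_i,A_i)+P_{i+1}^2\operatorname{mmse}(Y_{i+1}\mid F_{i+1}).$$
Substitute (11) and the definitions of $\rho_i$ and $\tau_{i+1}$, and divide by $\lambda_i$. This gives (6). ∎
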